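\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newtheorem{assume}{\bf Assumption}

\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\colm}{\operatorname{colm}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sq}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{A Short Convergence Proof for Data-Driven Policy Iteration in Large-Population LQG Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Chen, Wang, and Shen learn the feedback gain of a linear quadratic Gaussian (LQG) mean field equilibrium by a least-squares iteration on trajectory data. Given exact data satisfying a rank condition, a stabilizing initial gain, and their stabilizability and observability assumptions, the iteration converges quadratically and recovers the input matrix. We give a short proof of this theorem that does not invoke Kleinman's convergence theorem. Three substitutions in one identity show that the Frobenius errors satisfy $e_{k+1}\le c(e_k^2-e_{k+1}^2)$ with an explicit constant $c$. Summing this inequality gives convergence, and dropping its last term gives the quadratic rate. The same argument covers their second iteration, for scalar coupling matrices, under its own rank, stability, and spectral splitting conditions.
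\end{abstract}

\begin{IEEEkeywords}
Mean field game, algebraic Riccati equation, policy iteration, integral reinforcement learning
\end{IEEEkeywords}

\section{Introduction}
Mean field game theory \cite{hcm,ll} provides approximate Nash equilibria for large populations of weakly coupled agents. In the infinite horizon LQG case, the equilibrium gains are determined by two algebraic Riccati equations (AREs) \cite{hz}. Xu, Chen, Wang, and Shen \cite{xu} showed how to compute these gains when the dynamics are unknown. They observed that the expected difference between two agents obeys a linear system with no coupling term, to which the off-policy method of Jiang and Jiang \cite{jj} can be applied. Their main result, \cite[Theorem~III.1]{xu}, asserts that the resulting iteration converges, that its rate is locally quadratic, and that each iterate determines the input matrix.

The established proof has three layers. First, following \cite{jj}, one checks that the model-based iterates solve the regression, and then shows by a separate kernel computation that the regression matrix has full column rank. Second, one appeals to Kleinman's theorem \cite{kl}. Its proof shows that the iterates decrease, takes their monotone limit, passes to the limit in the iteration, and identifies the limit among the solutions of the ARE. Third, one proves the rate. Pang, Bian, and Jiang \cite[Appendix~A]{pbj} do so by bounding inverse Lyapunov operators uniformly near the solution. Lancaster and Rodman \cite[Ch.~9]{lr} compare the error with the last increment along the optimal closed loop, after convergence has been established.

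Other treatments are close to these. Bu, Mesbahi, and Mesbahi \cite[Theorem~6.3]{bmm} obtain a quadratic rate within a policy optimization theory built on coercivity and gradient dominance, in parallel with the discrete-time analysis of \cite{fgkm}. More recently, Wu, Zhu, and Su \cite{wzs} reduced the size of the regression, relying on Kleinman's theorem for convergence. Reis \cite{reis} extended the monotone iteration to systems with unbounded control and observation.

This paper shortens the route as follows.

1) Convergence and the rate come from a single scalar inequality,
\begin{equation*}
e_{k+1}\le c\,(e_k^2-e_{k+1}^2).
\end{equation*}
No matrix limit has to be constructed or identified, and no local perturbation estimate is needed.

2) One formula for the regression residual gives both solvability and full column rank.

3) The convergence argument does not use the sign of the state weight. It therefore also proves \cite[Theorem~IV.1]{xu}, on scalar coupling matrices, for which \cite{xu} develops a second monotone convergence argument.

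Most ingredients are classical. The completed square and the ordering of the iterates go back to \cite{kl}; see also \cite[Sec.~4]{reis}. The eigenvector test for stability is standard and appears in the appendix of \cite{xu}. The bound of the error by the squared increment is the comparison in \cite{lr}, and is closely related to the gradient dominance bound \cite[Lemma~3.5]{bmm}. The residual formula is an affine version of the kernel computation in \cite{jj,xu}, and a similar factorization is used in \cite{wzs}. Telescoping squared distances is familiar from Fej\'er monotone sequences \cite{bc}. Our contribution is to bound the squared increment by the decrease of the squared Frobenius error, so that the estimate normally used for the rate also proves convergence. We have not found this argument in the literature, and we do not claim the quadratic rate itself as new.

Sec.~\ref{sec2} recalls the game. Sec.~\ref{sec3} proves the main theorem, and Sec.~\ref{sec4} treats scalar coupling. Sec.~\ref{sec5} works out the one-dimensional case, and Sec.~\ref{sec6} concludes.

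{\bf Notation:} $\mathbb{S}^n$ is the space of real symmetric $n\times n$ matrices, with the semidefinite order. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The operator $\col$ stacks columns, so that $(a\otimes b)\tp\col(X)=b\tp Xa$. For $Y\in\mathbb{S}^n$, $\colm(Y)$ lists the upper triangular entries row by row, with those off the diagonal doubled.

\section{Problem Formulation}\label{sec2}
Agent $i\in\{1,\dots,N\}$ has state $x_i\in\mathbb{R}^n$, input $u_i\in\mathbb{R}^m$, and dynamics and cost
\begin{align*}
\mathrm{d}x_i&=(Ax_i+Gx_{(N)}+Bu_i)\,\mathrm{d}t+D\,\mathrm{d}w_i,\\
J_i&=\mathbb{E}\int_0^\infty\! e^{-\rho t}\big(\|x_i-\Gamma x_{(N)}\|_Q^2+\|u_i\|_R^2\big)\mathrm{d}t .
\end{align*}
Here $x_{(N)}$ is the average state, $\|v\|_Q^2=v\tp Qv$, $\rho>0$, $Q\ge0$, and $R>0$. The initial states are i.i.d.\ with finite second moment, and the $w_i$ are Brownian motions independent of them and of each other. Set
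\begin{equation*}
F=A-\tfrac{\rho}{2}I,\qquad S=BR^{-1}B\tp .
\end{equation*}
The equilibrium gains are $K_*=R^{-1}B\tp P_*$ and $\hat K_*=R^{-1}B\tp\hat P_*$, where
\begin{align}
&F\tp P_*+P_*F-P_*SP_*+Q=0,\label{are1}\\
&F\tp\hat P_*+\hat P_*(F+G)-\hat P_*S\hat P_*+Q-Q\Gamma=0,\label{are2}
\end{align}
and both $F-BK_*$ and $F+G-B\hat K_*$ are Hurwitz. Such solutions are called stabilizing. In \cite{xu}, $P_*,K_*,\hat P_*,\hat K_*$ are written $P_{11}^*,K_1^*,P_{12}^*,K_2^*$, and the following conditions are imposed.
\begin{enumerate}
\item[(A1)] $(F,B)$ is stabilizable and $(F,Q^{1/2})$ is observable.
\item[(A2)] The matrix
\begin{equation*}
\mathcal{H}=\begin{bmatrix}F+G&-S\\ Q\Gamma-Q&-F\tp\end{bmatrix}
\end{equation*}
has $n$ eigenvalues in each of the open left and right half-planes, and its stable invariant subspace is the graph of a matrix.
\end{enumerate}
Under (A1), equation (\ref{are1}) has a unique stabilizing solution, which is symmetric and positive definite \cite{lr}. Under (A2), equation (\ref{are2}) has a unique stabilizing solution \cite{hz}. These facts define the limits named in the theorems of \cite{xu}, and we use them only to supply $P_*>0$ and $\hat P_*$.

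Our one analytic tool is Lyapunov's formula: if $H$ is Hurwitz and $W\in\mathbb{R}^{n\times n}$, then
\begin{equation}\label{lyap}
H\tp X+XH=-W\iff X=\int_0^\infty\! e^{H\tp t}We^{Ht}\,\mathrm{d}t .
\end{equation}
In particular, $X$ is symmetric if $W$ is, and $X\ge0$ if $W\ge0$.

A gain $K\in\mathbb{R}^{m\times n}$ is called stabilizing if $F-BK$ is Hurwitz. For any gain $K$ we abbreviate
\begin{align*}
\sq{K}&=K\tp RK\ge0,\\
\cL_K(X)&=(F-BK)\tp X+X(F-BK).
\end{align*}

\section{Convergence of the Data-Driven Iteration}\label{sec3}

\subsection{Data and iteration}
Fix two distinct agents $i,i'$, and let $\tilde x=\mathbb{E}[x_i-x_{i'}]$ and $\tilde u=\mathbb{E}[u_i-u_{i'}]$. The coupling cancels, leaving
\begin{equation}\label{err}
\dot{\tilde x}=A\tilde x+B\tilde u,\qquad \tilde x(0)=0 .
\end{equation}
Data are recorded on windows $[t_j,t_j+T]$, $j=1,\dots,l$. As in the theorems of \cite{xu}, all expectations and integrals are exact. For signals $a$ and $b$, let $\cI_{ab}$ be the matrix with $j$th row
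\begin{equation*}
\int_{t_j}^{t_j+T}e^{-\rho t}\,(a\otimes b)\tp\,\mathrm{d}t .
\end{equation*}
Let $\Delta$ be the data matrix determined by\footnote{This is $\Delta_{\mathrm{colv}(\tilde x)}$ in \cite{xu}. Its definition there prints $e^{\rho t}$ at the left endpoint, while the proof uses the intended $e^{-\rho t}$.}
\begin{equation*}
(\Delta\colm(Y))_j=\big[e^{-\rho t}\tilde x\tp Y\tilde x\big]_{t_j}^{t_j+T},\qquad Y\in\mathbb{S}^n .
\end{equation*}

\begin{assume}\label{rank1}
$\operatorname{rank}[\cI_{\tilde x\tilde x},\cI_{\tilde x\tilde u}]=\frac12n(n+1)+mn$.
\end{assume}

For a gain $K$, define
\begin{align*}
\Psi(K)&=\big[\Delta,\ -2\cI_{\tilde x\tilde x}(I\otimes K\tp R)-2\cI_{\tilde x\tilde u}(I\otimes R)\big],\\
\Xi(K)&=-\cI_{\tilde x\tilde x}\col(Q+\sq{K}).
\end{align*}
Starting from $K_0$, the iteration of \cite{xu} computes, for $k\ge1$,
\begin{equation}\label{iter}
\begin{bmatrix}\colm(P_k)\\ \col(K_k)\end{bmatrix}=(\Psi\tp\Psi)^{-1}\Psi\tp\Xi,
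\end{equation}
with $\Psi$ and $\Xi$ evaluated at $K_{k-1}$.

\begin{lemma}\label{step}
Let Assumption~\ref{rank1} hold and let $K_{k-1}$ be stabilizing. Then (\ref{iter}) is well defined, and
\begin{equation}\label{model}
\cL_{K_{k-1}}(P_k)+Q+\sq{K_{k-1}}=0,\quad RK_k=B\tp P_k .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $K=K_{k-1}$. For $Y\in\mathbb{S}^n$ and $Z\in\mathbb{R}^{m\times n}$, let $\theta$ stack $\colm(Y)$ and $\col(Z)$. By (\ref{err}), the derivative of $e^{-\rho t}\tilde x\tp Y\tilde x$ is
\begin{equation*}
e^{-\rho t}\big(\tilde x\tp(F\tp Y+YF)\tilde x+2\tilde u\tp B\tp Y\tilde x\big).
\end{equation*}
Integrating over the windows gives
\begin{equation}\label{res}
\Psi(K)\theta-\Xi(K)=\cI_{\tilde x\tilde x}\col(M_1)+2\cI_{\tilde x\tilde u}\col(M_2),
\end{equation}
where
\begin{align*}
M_1&=F\tp Y+YF-K\tp RZ-Z\tp RK+Q+\sq{K},\\
M_2&=B\tp Y-RZ .
\end{align*}
As a linear function of $(M_1,M_2)$, the right side of (\ref{res}) ignores the skew part of $M_1$. By Assumption~\ref{rank1}, it is therefore injective on $\mathbb{S}^n\times\mathbb{R}^{m\times n}$. So $\Psi\theta=\Xi$ if and only if $M_1=0$ and $M_2=0$, that is,
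\begin{equation*}
\cL_K(Y)+Q+\sq{K}=0,\qquad RZ=B\tp Y .
\end{equation*}
By (\ref{lyap}), exactly one pair $(Y,Z)$ satisfies these equations. A linear system with exactly one solution has a matrix of full column rank, and the least-squares formula returns that solution.
\end{IEEEproof}

\subsection{Convergence and rate}
\begin{theorem}\label{main}
Let $P_*$ be a symmetric stabilizing solution of (\ref{are1}), let Assumption~\ref{rank1} hold, and let $K_0$ be stabilizing. Put
\begin{equation*}
H=F-BK_*,\qquad c=\|S\|_2\int_0^\infty\|e^{Ht}\|_F^2\,\mathrm{d}t .
\end{equation*}
Then (\ref{iter}) is well defined for every $k\ge1$, and the errors $e_k=\|P_k-P_*\|_F$ satisfy
\begin{equation}\label{key}
e_{k+1}\le c\,(e_k^2-e_{k+1}^2),\qquad k\ge1 .
\end{equation}
Moreover:
\begin{enumerate}
\item[1)] $P_k\to P_*$ and $K_k\to K_*$;
\item[2)] $e_{k+1}\le c\,e_k^2$ for every $k\ge1$;
\item[3)] if $P_*>0$, then $B=P_k^{-1}K_k\tp R$ for every $k\ge1$.
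\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: one identity.} Suppose that $K_{k-1}$ is stabilizing, so that Lemma~\ref{step} applies, and put $E_k=P_k-P_*$. If $Y$ is symmetric and $RZ=B\tp Y$, then for every gain $L$,
\begin{multline*}
\cL_L(Y)+Q+\sq{L}-\sq{L-Z}\\
=F\tp Y+YF+Q-\sq{Z}.
\end{multline*}
For $(Y,Z)=(P_*,K_*)$, the right side is zero by (\ref{are1}). For $(Y,Z)=(P_k,K_k)$, it equals $-\sq{K_k-K_{k-1}}$, as the choice $L=K_{k-1}$ and (\ref{model}) show. Subtraction gives
\begin{equation*}
\cL_L(E_k)=\sq{L-K_k}-\sq{L-K_*}-\sq{K_k-K_{k-1}} .
\end{equation*}
Take $L$ to be the old, the new, and the optimal gain:
\begin{align}
\cL_{K_{k-1}}(E_k)&=-\sq{K_{k-1}-K_*},\label{old}\\
\cL_{K_k}(E_k)&=-\sq{K_k-K_*}-\sq{K_k-K_{k-1}},\label{new}\\
\cL_{K_*}(E_k)&=\sq{K_k-K_*}-\sq{K_k-K_{k-1}}.\label{opt}
\end{align}

\emph{Step 2: signs.} By (\ref{old}) and (\ref{lyap}), $E_k\ge0$. Suppose that $(F-BK_k)v=\lambda v$ with $0\ne v\in\mathbb{C}^n$ and $\operatorname{Re}\lambda\ge0$. Evaluate the Hermitian forms in (\ref{new}) at $v$. The left side is $2\operatorname{Re}(\lambda)\,\bar v\tp E_kv\ge0$, and both terms on the right are nonpositive. Hence $K_kv=K_*v$ and $Hv=\lambda v$, which is impossible because $H$ is Hurwitz. So $K_k$ is stabilizing, and by induction everything above holds for all $k\ge1$.

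Let $U_k=E_k-E_{k+1}$. Subtracting (\ref{old}) at index $k+1$ from (\ref{new}) gives $\cL_{K_k}(U_k)=-\sq{K_k-K_{k-1}}$, so $U_k\ge0$.

\emph{Step 3: the scalar inequality.} Since $K_k-K_{k+1}=R^{-1}B\tp U_k$, we have $\sq{K_{k+1}-K_k}=U_kSU_k$. Thus (\ref{opt}) at index $k+1$ and (\ref{lyap}) give
\begin{equation*}
0\le E_{k+1}\le\int_0^\infty e^{H\tp t}\,U_kSU_k\,e^{Ht}\,\mathrm{d}t .
\end{equation*}
Taking traces,
\begin{equation*}
e_{k+1}\le\tr E_{k+1}\le\int_0^\infty\!\|S^{1/2}U_ke^{Ht}\|_F^2\,\mathrm{d}t\le c\,\|U_k\|_F^2 .
\end{equation*}
The product of two positive semidefinite matrices has nonnegative trace, so
\begin{equation*}
e_k^2=\|E_{k+1}+U_k\|_F^2\ge e_{k+1}^2+\|U_k\|_F^2 .
\end{equation*}
The last two displays prove (\ref{key}).

Summing (\ref{key}) gives $\sum_{k\ge2}e_k\le ce_1^2$. Hence $P_k\to P_*$ and $K_k=R^{-1}B\tp P_k\to K_*$, which is 1). Dropping the last term of (\ref{key}) gives 2). Finally, if $P_*>0$, then $P_k\ge P_*$ is invertible, and 3) follows from $P_kB=K_k\tp R$.
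\end{IEEEproof}

\begin{remark}
Under (A1), Theorem~\ref{main} contains all of \cite[Theorem~III.1]{xu}. Property 2) is asserted there for iterates in a ball of radius $\delta_0(\sigma)$ about $P_*$, $\sigma\in(0,1)$, with some constant $c_0>0$. Here any radius works, with $c_0=c$. We have $c>0$, since $B=0$ would force $\tilde x\equiv0$ and violate Assumption~\ref{rank1}. The radius $\delta_0=\sigma/c$ also gives $e_{k+1}\le\sigma e_k$.
\end{remark}

\begin{remark}
In \cite{pbj}, the local estimate concerns one step from an arbitrary matrix $P$ near $P_*$, which need not be an iterate. This version follows from (\ref{old}) alone. For such $P$, the gain $K_0=R^{-1}B\tp P$ is stabilizing, and taking traces as in Step~3 gives
\begin{equation*}
e_1\le\|S\|_2\,\tr\big(\cL_{K_0}^{-1}(-I)\big)\,\|P-P_*\|_F^2 .
\end{equation*}
The coefficient is continuous in $P$, hence bounded near $P_*$.
\end{remark}

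\section{A Special Case: Scalar Coupling}\label{sec4}
Let $G=\alpha I$ and $\Gamma=\beta I$ with $\alpha,\beta\in\mathbb{R}$, and set
\begin{equation*}
\hat F=F+\tfrac{\alpha}{2}I,\qquad \hat Q=(1-\beta)Q .
\end{equation*}
Then (\ref{are2}) is (\ref{are1}) with $(\hat F,\hat Q)$ in place of $(F,Q)$. The weight $\hat Q$ need not be positive semidefinite, but the proofs of Sec.~\ref{sec3} used only the symmetry of $Q$. What we need is a symmetric stabilizing solution for this new pair.

\begin{lemma}\label{sym}
If $G=\alpha I$, $\Gamma=\beta I$, and (A2) holds, then $\hat P_*$ is symmetric and $\hat F-B\hat K_*$ is Hurwitz.
\end{lemma}

The proof is given in the Appendix.

The second iteration of \cite{xu} also uses the expected population averages $\bar x$ and $\bar u$, which satisfy $\dot{\bar x}=(A+\alpha I)\bar x+B\bar u$. Define
\begin{gather*}
(\hat\Delta\colm(Y))_j=\big[e^{-\rho t}\tilde x\tp Y\bar x\big]_{t_j}^{t_j+T},\qquad Y\in\mathbb{S}^n,\\
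\cJ_x=\cI_{\tilde x\bar x}+\cI_{\bar x\tilde x},\qquad \cJ_u=\cI_{\tilde x\bar u}+\cI_{\bar x\tilde u},\\
\hat\Psi(K)=\big[\hat\Delta,\ -\cJ_x(I\otimes K\tp R)-\cJ_u(I\otimes R)\big],\\
\hat\Xi(K)=-\cI_{\tilde x\bar x}\col(\hat Q+\sq{K}).
\end{gather*}
The pairs $(\hat P_k,\hat K_k)$ are generated by (\ref{iter}) with $\hat\Psi,\hat\Xi$ in place of $\Psi,\Xi$.

\begin{assume}\label{rank2}
$\operatorname{rank}[\cJ_x,\cJ_u]=\frac12n(n+1)+mn$.
\end{assume}

\begin{theorem}\label{second}
Let $G=\alpha I$ and $\Gamma=\beta I$, let (A2) and Assumption~\ref{rank2} hold, and let $\hat F-B\hat K_0$ be Hurwitz. Then the iteration is well defined, $\hat P_k\to\hat P_*$, and $\hat K_k\to\hat K_*$. The errors $\|\hat P_k-\hat P_*\|_F$ satisfy (\ref{key}), with $c$ computed from $H=\hat F-B\hat K_*$.
\end{theorem}
\begin{IEEEproof}
For $Y\in\mathbb{S}^n$, the derivative of $e^{-\rho t}\tilde x\tp Y\bar x$ is
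\begin{equation*}
e^{-\rho t}\big(\tilde x\tp(\hat F\tp Y+Y\hat F)\bar x+\tilde u\tp B\tp Y\bar x+\bar u\tp B\tp Y\tilde x\big).
\end{equation*}
Integration gives
\begin{equation*}
\hat\Psi(K)\theta-\hat\Xi(K)=\tfrac12\cJ_x\col(M_1)+\cJ_u\col(M_2),
\end{equation*}
where $M_1,M_2$ are as in (\ref{res}), with $(\hat F,\hat Q)$ in place of $(F,Q)$. The matrix $\cJ_x$ annihilates $\col(X)$ for skew $X$. So the proof of Lemma~\ref{step} applies with Assumption~\ref{rank2} and yields (\ref{model}) for $(\hat F,\hat Q)$. By Lemma~\ref{sym}, the proof of Theorem~\ref{main} then applies unchanged.
\end{IEEEproof}

\begin{remark}
In \cite[Theorem~IV.1]{xu}, both $F-B\hat K_0$ and $F+\alpha I-B\hat K_0$ are assumed Hurwitz. The matrix $\hat F-B\hat K_0$ is a scalar shift lying between them, so it is Hurwitz too. Theorem~\ref{second} therefore contains that result.
\end{remark}

\section{An Example}\label{sec5}
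Let $n=m=1$ in Theorem~\ref{main}, and write $H=-a$ with $a>0$. Then $c=S/(2a)$ and $F-BK_k=-a-Se_k$. Equation (\ref{old}) at index $k+1$ becomes $2(a+Se_k)e_{k+1}=Se_k^2$, that is,
\begin{equation*}
e_{k+1}=\frac{c\,e_k^2}{1+2c\,e_k}.
\end{equation*}
If $K_0\ne K_*$, then every $e_k$ is positive and $e_{k+1}/e_k^2\to c$. Thus the constant in property 2) cannot be lowered for scalar systems.

\section{Conclusion}\label{sec6}
Under the hypotheses of \cite{xu}, the convergence of both data-driven iterations follows from a residual formula, a completed square, and Lyapunov's formula. Inequality (\ref{key}) replaces both the limit argument and the local rate analysis. Unlike the monotone limit argument, which can also be used to construct a solution of the ARE, our proof starts from the stabilizing solution named in the theorem. Errors from sampling and quadrature are not treated here.

\appendix[Proof of Lemma~\ref{sym}]
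Write $P=\hat P_*$. Both $P$ and $P\tp$ solve
\begin{equation}\label{are3}
\hat F\tp X+X\hat F-XSX+\hat Q=0 .
\end{equation}
Put $F_1=\hat F-SP$, $F_2=\hat F-SP\tp$, and $V=P-P\tp$. Since
\begin{equation*}
PSP-P\tp SP\tp=P\tp SV+VSP=PSV+VSP\tp,
\end{equation*}
subtracting the two instances of (\ref{are3}) gives
\begin{equation}\label{skew}
F_1\tp V+VF_1=0,\qquad F_2\tp V+VF_2=0 .
\end{equation}
Equation (\ref{are3}) also gives
\begin{equation*}
\begin{bmatrix}I&0\\-P&I\end{bmatrix}\mathcal{H}\begin{bmatrix}I&0\\P&I\end{bmatrix}
=\begin{bmatrix}F_1+\frac\alpha2I&-S\\0&-F_2\tp+\frac\alpha2I\end{bmatrix}.
\end{equation*}
The block $F_1+\frac\alpha2I=F+G-B\hat K_*$ is Hurwitz by the definition of $\hat P_*$. By (A2), the other $n$ eigenvalues lie in the open right half-plane, so $F_2-\frac\alpha2I$ is Hurwitz. Therefore $F_1$ is Hurwitz if $\alpha\ge0$, and $F_2$ is Hurwitz if $\alpha\le0$. In either case (\ref{skew}) and (\ref{lyap}) give $V=0$. Hence $P$ is symmetric and $F_1=F_2=\hat F-B\hat K_*$ is Hurwitz. \hfill$\blacksquare$

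\end{document}
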